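\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,epigraph}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\P}{\mathbf{P}}

\title{Non-randomized p-values and their exact levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a non-randomized p-function compares two unordered samples, of sizes $m$ and $n$,
and is valid for IID data from every continuous distribution.
We show that, for large $N=m+n$, it can be exact at all levels from $m!\,n!/N^N$ to $1$
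under any finitely many continuous distributions chosen in advance.
It is never exact at a smaller positive level.
\end{abstract}

\setlength{\epigraphwidth}{0.65\textwidth}
\epigraph{Any one who considers arithmetical methods of producing random digits
is, of course, in a state of sin.}{John von Neumann, 1951}

\section{Introduction}

A function $f$ with values in $[0,1]$ is a \emph{valid} p-function for a probability measure $\P$ if
\begin{equation}\label{eq:valid}
  \P[f\le\eps]\le\eps\qquad\text{for all }\eps\in[0,1],
\end{equation}
and it is \emph{exact at level} $\eps$ if equality holds for that $\eps$.
Suppose that $f$ compares two groups of real observations, $x_1,\dots,x_m$ and $y_1,\dots,y_n$,
and ignores the order inside each group. Put
\[
  N=m+n,\qquad M=\binom Nm,\qquad \theta=\theta_N=\frac{N!}{N^N}.
\]

A rank test is valid whenever the observations come independently from one continuous distribution,
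but it can be exact only at multiples of $1/M$.
Gurevich and Vovk \cite[Section~6]{GV} fill in the remaining levels without randomization.
They take a list of rank statistics that breaks all ties between sets of ranks,
append Student's statistic, and order the list lexicographically.
Their p-function is exact at every level for Gaussian data.
For other continuous distributions, \eqref{eq:valid} is guaranteed only at multiples of $1/M$.
Could another construction be exact at every level for Gaussian data and still be fully valid?
If not, at how many levels must exactness be given up?

Some levels do have to be given up.

\begin{example}
Let $m=n=6$, as in \cite{GV}, so that $M=924$.
A rejection region of positive Gaussian probability almost fills a small box
$I_1\times\dots\times I_{12}$ with disjoint sides.
It then almost fills the $6!\,6!$ boxes obtained by permuting the sides within the groups.
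Under a suitable distribution giving mass $1/12$ to each $I_i$,
the part of the region in these boxes has probability close to
$6!\,6!/12^{12}\approx5.8\times10^{-8}$.
So the region cannot be used at a smaller level.
\hfill$\triangleleft$
\end{example}

In general this argument excludes the levels between $0$ and $\theta/M=m!\,n!/N^N$.
Our main result, Theorem~\ref{thm:main}, is that for large $N$ there is no other obstacle.
Given finitely many continuous distributions, there is one non-randomized p-function
that is valid under all continuous distributions and is exact under the given ones
at \emph{every} level in $[\theta/M,1]$.
It differs from the p-value of a prescribed tie-free rank test by at most $(1+N^{-6})/M$.

For large $N$ we also determine which levels can be exact
when the p-value is never allowed to exceed the rank p-value (Theorem~\ref{thm:ties}).
For the whole Gaussian family we prove less:
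exactness up to an arbitrarily small error at all levels from $e^2\theta/M$ on
(Theorem~\ref{thm:gauss}).

The closest earlier work is in extremal combinatorics.
The lower bound is a version of an argument of Erd\H{o}s \cite{Erdos}.
Li and Liu \cite[Theorem~1.1(i)]{LiLiu} recently proved that, for $N\ge4$,
the normalized Lagrangians of $N$-uniform hypergraphs are dense in $[\theta,1]$.
In our terms, this provides rejection regions for one level at a time, and approximately.
A p-function needs a continuum of nested regions,
all attaining their largest probability at the same distribution.
Constructing such a chain (Theorem~\ref{thm:chain}) is the main task of this paper.
Appendix~\ref{app:history} says more about the literature.

\section{Nonparametric p-functions}

\subsection{Definitions}

\begin{definition}
A Borel function on $\R^N$, or a Borel subset of $\R^N$, is \emph{two-sample} if it is invariant
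under permuting the $x$s among themselves and the $y$s among themselves.
A \emph{nonparametric p-function} is a two-sample function with values in $[0,1]$
that is valid for $P^N$ for every continuous distribution $P$ on $\R$.
\end{definition}

\begin{definition}
Fix an enumeration of the $m$-element subsets of $\{1,\dots,N\}$.
The \emph{rank index} $r\in\{1,\dots,M\}$ is the position, in this enumeration,
of the set of ranks of the $x$s. If two observations coincide, put $r=M$.
\end{definition}

For instance, the enumeration may list the sets in the order of Wilcoxon's rank sum.
The rank p-value is $r/M$.
Under $P^N$ with $P$ continuous, $r$ is uniformly distributed
and independent of the multiset of the $N$ observations.

\subsection{Levels that cannot be exact}

\begin{lemma}\label{lem:box}
If a two-sample event $A$ has $Q^N(A)>0$ for some continuous $Q$,
then $\sup_P P^N(A)\ge\theta/M$, where $P$ ranges over the continuous distributions.
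\end{lemma}

\begin{proof}
Let $\eta>0$. Almost every point of $A$ has distinct coordinates.
By the martingale convergence theorem there is therefore a dyadic box $I_1\times\dots\times I_N$
with disjoint sides and positive $Q^N$-probability
in which $A$ has conditional probability at least $1-\eta$.
Put $P=\frac1N\sum_iQ(\cdot\mid I_i)$.
Permuting the sides within the groups gives $m!\,n!$ disjoint boxes,
and each contributes at least $(1-\eta)N^{-N}$ to $P^N(A)$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $f$ be a nonparametric p-function and let $Q$ be continuous.
\begin{enumerate}
\item $Q^N[f\le\eps]=0$ for $\eps<\theta/M$.
\item If $f\le r/M$, then $Q^N[f\le\eps]=k/M$
  for $k\in\{0,\dots,M-1\}$ and $k/M\le\eps<(k+\theta)/M$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the event $[f\le\eps]$ in the first case and $[f\le\eps,\ r>k]$ in the second.
Its probability under every continuous $P$ is at most $\eps$ or $\eps-k/M$, respectively.
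This bound is less than $\theta/M$, so the event is $Q^N$-null by Lemma~\ref{lem:box}.
\end{proof}

\section{A chain of symmetric events}

In this section the observations are elements of $Z=\{0,1\}^{\mathbb N}$,
which is a group under digitwise addition $\oplus$ modulo~2.
Let $\lambda$ be the uniform probability measure on $Z$ and let $P$ be an arbitrary one;
atoms are allowed. Write $\U=\lambda^N$ and $\P=P^N$.
An event is \emph{symmetric} if it is invariant under all permutations of the observations.

\begin{theorem}\label{thm:chain}
There is $N_0$ with the following property.
For $N\ge N_0$ there are a number $t^*\in[1-N^{-6},1)$ and an increasing family
$(H_t)_{t\in[0,1]}$ of symmetric Borel subsets of $Z^N$ such that
$H_0=\emptyset$, $H_1=Z^N$, $\U(H_t)=t$ for all $t$, and, for every $P$,
\begin{enumerate}
\item $\P(H_t)\le t$ if $t\ge\theta$;
\item $\P(H_t)+\P(H_{t^*})\le t+t^*$ if $t\le\theta$.
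\end{enumerate}
\end{theorem}

The proof occupies the rest of the section.
We cut $Z^N$ into tiny blocks and add them to the chain, mostly in a random order.
Each block is added continuously, with the help of a number $W$ computed from the data.
A non-uniform $P$ can gain probability by favouring the blocks already added or by biasing $W$.
Two losses outweigh these gains.
If the early digits are non-uniform, observations collide more often.
If the late digits are non-uniform, a parity check separates two colliding observations less often.

Throughout, $N$ is sufficiently large, and no estimate needs a threshold on $N$
that depends on $P$ or on the level $d$ below.
Choose $L=2^\ell$ with $N^8\le L<2N^8$, and put
\[
  L_d=2^dL\quad(d\ge0),\qquad h=\lceil N^{2/3}\rceil,\qquad
  \rho=2^{-h}\theta,\qquad \sigma=2^{h/10}\theta.
\]
We use the following comparisons freely:
$L=2^{o(h)}$, $(NL)^h=e^{o(N)}$, $\theta=e^{-N+o(N)}$,
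and, for fixed $c>0$, both $L^{-cN}$ and $2^{-ch^2}$ are smaller than any fixed power of $\theta$.

\subsection{Cells, types, and orbits}

A \emph{$d$-cell} is the set of points of $Z$ with given first $\ell+d$ digits.
The remaining digits of such a point form its \emph{tail}.
For a cell $c$, let $p_c=P(c)$ and let $P_c$ be the conditional law of the tail
(put $P_c=\lambda$ if $p_c=0$). Set
\[
  q_d=\sum_c(p_c-1/L_d)^2,
\]
the sum being over the $L_d$ different $d$-cells.
Call $P$ \emph{$d$-flat} if $|p_c-1/L_d|\le1/(NL_d)$ for all $d$-cells,
and \emph{$d$-spread} if $q_d\le3N^2/L_d$.
A $d$-flat measure is $d$-spread. A measure that is not $d$-flat has $q_d\ge(NL_d)^{-2}$.

\begin{definition}
The \emph{$d$-type} of a sample is the multiset of the $d$-cells of its observations.
We identify a type with the event that it occurs.
A type is \emph{plain} if it has $N$ distinct cells and \emph{double} if it has $N-1$.
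An observation that is alone in its cell is a \emph{single}.
A \emph{$d$-orbit} is the union of the translates of a $d$-type,
the same element of $Z$ being added to all observations.
\end{definition}

A $d$-orbit consists of at most $L_d$ types.
If $P$ is $0$-flat, then $\U(\tau)/4\le\P(\tau)\le3\U(\tau)$ for every $0$-type $\tau$.
Let $D$ be the least $d\ge0$ for which the $d$-type is plain, with $D=\infty$ if there is none.
Clearly
\begin{equation}\label{eq:birthday}
  \U[D>d]\le\binom N2\big/L_d.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $d\ge0$.
\begin{enumerate}
\item $\P[D\le d]\le\U[D\le d]-q_d/2$.
\item If $P$ is $d$-spread, then $\P(O)\le L_d^{-N/4}$ for every plain or double $d$-orbit $O$.
\item Let $g(P)$ be a fixed linear combination of the probabilities $\P(O)$ of $d$-orbits,
  with $|g|\le B$ on all $d$-flat measures.
  If $|g(P)|\le B$, then $|g(P)-g(\lambda)|\le L_d^3Bq_d$.
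\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be the vector of probabilities of the $d$-cells, so that $\|p\|_2^2=q_d+1/L_d$.

1. The probability $\P[D\le d]$ is $N!$ times the $N$th elementary symmetric polynomial of $p$.
Maclaurin's inequality between the $N$th and the second symmetric means \cite{HLP} gives
\[
  \frac{\P[D\le d]}{\U[D\le d]}\le\Bigl(\frac{1-\|p\|_2^2}{1-1/L_d}\Bigr)^{N/2}\le1-q_d,
\]
and $\U[D\le d]\ge1/2$ by \eqref{eq:birthday}.

2. The probability of a plain or double type is $N!$ times a product of $N$ numbers
whose squares sum to at most $\|p\|_2^2\le4N^2/L_d$
(a doubled cell $a$ contributes $p_a/\sqrt2$ twice).
So it is at most $N!\,(4N/L_d)^{N/2}\le(4N^3/L_d)^{N/2}\le L_d^{-3N/10}$.
It remains to multiply by $L_d$.

3. If $P$ is not $d$-flat, then $2B\le L_d^3Bq_d$.
Otherwise write $p=u+xv$, where $u$ is the uniform vector, $\sum_cv_c=0$,
$\|v\|_\infty=1/(NL_d)$, and $0\le x\le1$; then $x^2\le(NL_d)^2q_d$.
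As a function of $p$, $g$ is a polynomial of degree at most $N$
invariant under a transitive group of permutations of the coordinates.
Hence $y\mapsto g(u+yv)$ has derivative zero at $y=0$. It is bounded by $B$ on $[-1,1]$.
Markov's inequality \cite{BE} says that differentiation multiplies the supremum norm
of such a polynomial on $[-1,1]$ by at most $N^2$.
Therefore $|g(p)-g(u)|\le N^4Bx^2\le L_d^3Bq_d$.
\end{proof}

The \emph{weight} $\mu(\tau)$ of a $0$-type is $\P(\tau)$ if $\tau$ is plain
and $\P(\tau)/2$ if it is double.
Two plain or double $0$-types are \emph{near} if they have at least $N-h$ distinct cells in common.
If they are not near, each has at least $h$ cells that the other lacks.

\begin{lemma}\label{lem:weights}
Let $\tau,\tau'$ be plain or double $0$-types,
and let $\delta$ be the $P$-mass outside the cells of $\tau$. Then
\[
  \mu(\tau)\le\theta(1-\delta)^N,\qquad \P[D=0]\le\theta\,2^Ne^{N\delta}.
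\]
If $\tau$ and $\tau'$ are not near, then $\mu(\tau)\mu(\tau')\le\rho^2$.
\end{lemma}

\begin{proof}
If $k_c$ are the multiplicities of the cells of $\tau$, then $\mu(\tau)=N!\prod_c(p_c/k_c)^{k_c}$.
The product has $N$ factors with sum $1-\delta$, which gives the first inequality.

Next, $\P[D=0]\le N!\,N^{-N}\prod_c(1+Np_c)$, the product being over all $0$-cells.
The cells of $\tau$, at most $N$ in number, contribute at most $2^N$,
and the others at most $e^{N\delta}$.

Finally, let $k'_c$ be the multiplicities in $\tau'$ and put $n_c=k_c+k'_c$.
Then $\prod_cp_c^{n_c}\le\prod_c(n_c/2N)^{n_c}$,
and $n_c^{n_c}\le2^{n_c}k_c^{k_c}(k'_c)^{k'_c}$ for the common cells.
Since the $n_c$ of the common cells sum to at most $2N-2h$,
we get $\mu(\tau)\mu(\tau')\le\theta^22^{-2h}$.
\end{proof}

\subsection{A substitute for the random number}

For a finite set $A$ of positive integers let $\psi_A(z)=(-1)^{\sum_{i\in A}z_i}$,
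where $z_i$ is the $i$th digit of $z$. These Walsh functions form a group under multiplication.
For a probability measure $Q$ on $Z$ put
\[
  \widehat Q(A)=\int\psi_A\,dQ,\qquad
  \chi_j(Q)=\sum_{\emptyset\ne A\subseteq\{1,\dots,j\}}\widehat Q(A)^2.
\]
By Parseval's identity, two independent draws from $Q$ agree in their first $j$ digits
with probability $2^{-j}(1+\chi_j(Q))$. Consequently, summing over the $d$-cells,
\begin{equation}\label{eq:chi}
  \chi_{\ell+d+j}(P)=L_{d+j}\,q_{d+j}=L_d\Bigl(q_d+\sum_cp_c^2\chi_j(P_c)\Bigr).
\end{equation}
We measure the distance of $P$ from $\lambda$ by
\[
  \Delta=\sup_{j\ge1}4^{-j}\min(1,\chi_j(P)).
\]
From \eqref{eq:chi} and $q_d\le1$ we obtain
\begin{equation}\label{eq:q}
  2^{-d}q_0\le q_d\le L_d^2\Delta.
\end{equation}

On a plain or double $d$-type define a number $W\in[0,1]$ as follows.
Order the singles lexicographically, and let $z^1,\dots,z^6$ be the tails of the first six.
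The binary digits of $W$ are obtained by interleaving
$z^1\oplus z^2$, $z^3\oplus z^4$, and $z^5\oplus z^6$.
Given the type, the tails of the observations are independent with laws $P_c$.
In particular, $W$ is conditionally uniform under $\U$.

\begin{lemma}\label{lem:W}
Let $\tau$ be a plain or double $d$-type with $\P(\tau)>0$,
and let $\kappa_j$ be the largest $\chi_j(P_c)$ over the six cells used by $W$.
\begin{enumerate}
\item If $\kappa_j\le1$, then, given $\tau$, the first $3j$ digits of $W$ have density
  between $(1-\kappa_j)^3$ and $(1+\kappa_j)^3$ with respect to the uniform law.
\item $\P[W\le w\mid\tau]\le w+L_d^5\Delta$ for all $w\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $z^1,z^2$ come from the cells $c,c'$, the first $j$ digits of $z^1\oplus z^2$ have density
$1+\sum_A\widehat P_c(A)\widehat P_{c'}(A)\psi_A$,
where $\emptyset\ne A\subseteq\{1,\dots,j\}$.
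By the Cauchy--Schwarz inequality this is within $\kappa_j$ of $1$.
The three pairs are independent.

2. If one of the six cells has $p_c<1/(2L_d)$, then $q_d\ge1/(4L_d^2)$,
so $L_d^5\Delta\ge1$ by \eqref{eq:q}. Assume that this is not so. Then \eqref{eq:chi} gives
\[
  \min(1,\kappa_j)\le4L_d\min(1,\chi_{\ell+d+j}(P))\le4L_d^3\,4^j\Delta.
\]
Let $J\le\infty$ be the first $j$ with $\kappa_j>1/2$,
and let $\omega$ be the lexicographically largest binary expansion of $w$.
For $1\le j<J$ let $E_j$ be the event that the digits of $W$ agree with $\omega$
in the first $3(j-1)$ places and are lexicographically smaller in the next three.
The uniform probabilities of the $E_j$ sum to at most $w$, and that of $E_j$ is at most $8^{1-j}$.
By part~1, $\P(E_j\mid\tau)$ exceeds it by at most $5\cdot8^{1-j}\kappa_j$.

On the rest of the event $[W\le w]$, the first $3(J-1)$ digits of $W$ agree with $\omega$.
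This has conditional probability zero if $J=\infty$,
and otherwise at most $(3/2)^3\,8^{1-J}\le7\cdot8^{1-J}\min(1,\kappa_J)$. Altogether,
\[
  \P[W\le w\mid\tau]-w\le7\sum_{j\ge1}8^{1-j}\min(1,\kappa_j)\le224L_d^3\Delta.\qedhere
\]
\end{proof}

\subsection{Random marks}

\begin{lemma}\label{lem:marks}
Let $\mathcal O$ be a family of $d$-orbits, and let $L_d^{-N}\le b\le1/2$.
Give the orbits independent marks $\xi_O$, uniform on $[0,1]$.
With probability at least $0.99$, for all $P$ and all $s\in[0,1]$,
\begin{equation}\label{eq:marks}
  \Bigl|\sum_{O\in\mathcal O}\min(\P(O),b)\,\bigl(\mathbf 1[\xi_O\le s]-s\bigr)\Bigr|
  \le L_d^3\bigl(\sqrt{sb}+b\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For fixed $P$ and $s$, the summands are independent, centred, bounded by $b$,
and have total variance at most $sb$.
By Bernstein's inequality \cite{BLM}, the left side exceeds $\sqrt{2sbx}+bx$
with probability at most $2e^{-x}$.

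Put $K=\lceil NL_d/b\rceil$ and $x=(L_d+2)\ln(K+1)=O(NL_d\ln L_d)$.
With probability at least $1-2/(K+1)$, Bernstein's bound holds in all cases
where $s$ and the probabilities of the $d$-cells are multiples of $1/K$.
Rounding the cell probabilities to this grid changes the numbers $\P(O)$
by at most $NL_d/K\le b$ in total.
The indicators are monotone in $s$, so we may also round $s$ up or down, at a cost of at most $b$.
Thus the left side is always $O(x(\sqrt{sb}+b))$.
\end{proof}

Take $b=L_d^{-N/4}$. By Lemma~\ref{lem:basic}(2), \eqref{eq:marks} then implies
\begin{equation}\label{eq:spread}
  \Bigl|\sum_{O\in\mathcal O}\P(O)\bigl(\mathbf 1[\xi_O\le s]-s\bigr)\Bigr|\le\tfrac12L_d^{-N/9}
  \qquad\text{for $d$-spread $P$}.
\end{equation}

Now mark all plain and double $0$-orbits at random.
An orbit is \emph{early} if it is plain with $\xi_O\le\sigma$ or double with $\xi_O\le\rho$.
An early orbit is \emph{bad} if one of its types is near a different type of an early orbit,
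possibly the same orbit. By translation, all its types then have this property.

The bad orbits have small total measure.
Suppose first that the type of a sample is near its translate by a nonzero $v\in\{0,1\}^\ell$.
Then at least $N/3$ observations lie in a cell obtained by adding $v$
to the cell of an earlier observation.
The $\U$-probability that this happens for some $v$ is at most $L\,2^N(N/L)^{N/3}\le\theta^2$.
Any other plain or double type is near at most $(NL)^h$ different types, all in other orbits,
so its orbit is bad with probability at most $\sigma^2(NL)^h$.
The expected $\U$-measure of the bad orbits is therefore at most $\theta^{7/4}$.

We can thus fix the marks so that:
\begin{itemize}
\item they are distinct and differ from $\sigma$;
\item the bad orbits have total $\U$-measure at most $\theta^{3/2}$;
\item \eqref{eq:marks} holds for the family of plain $0$-orbits and for the family of double $0$-orbits,
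  with each of $b=2L\theta$, $b=L\rho$, and $b=L^{-N/4}$.
\end{itemize}
By Lemma~\ref{lem:weights}, the truncation in \eqref{eq:marks} has no effect when $b=2L\theta$.

\subsection{The reservoir}

\begin{definition}
The \emph{reservoir} $R$ is the union of the early double $0$-orbits that are not bad.
\end{definition}

The $\U$-probability that the $0$-type is double lies between $1/L$ and $1/2$.
So \eqref{eq:spread}, and \eqref{eq:marks} with $b=2L\theta$, give
\begin{equation}\label{eq:R}
  \theta^{5/4}\le\U(R)\le\rho,\qquad \P(R)\le L^5\theta\quad\text{for all }P.
\end{equation}
By Lemma~\ref{lem:basic}(3), for any coefficients $\gamma_O\in[0,1]$ and all $P$,
\begin{equation}\label{eq:Rsmooth}
  \Bigl|\sum_{O\subseteq R}\gamma_O\bigl(\P(O)-\U(O)\bigr)\Bigr|\le L^8\theta q_0,
\end{equation}
where the sum is over the $0$-orbits in $R$.

Collisions remain costly when the reservoir is left out. Put $C_d=[D>d]\setminus R$.

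\begin{lemma}\label{lem:collision}
$\P(C_d)\ge\U(C_d)+q_d/3$ for all $d\ge0$.
\end{lemma}

\begin{proof}
Let $\nu_a$ be the total $\P$-probability of the types in $R$ whose doubled cell is $a$.
Replace $P$ by the mixture of $P$ and a point mass in $a$, with weights $1-1/N$ and $1/N$.
If $p_a>0$, the new probability of $R$ is at least $\nu_a/(4N^2p_a^2)$.
Hence $\nu_a\le L^8\theta p_a^2$ by \eqref{eq:R}.

We have $\P(R\cap[D>d])=2^{-d}\sum_a\nu_a(1+\chi_d(P_a))$.
By \eqref{eq:Rsmooth} and \eqref{eq:chi}, this exceeds $\U(R\cap[D>d])$ by at most
\[
  2^{-d}L^8\theta\Bigl(q_0+\sum_ap_a^2\chi_d(P_a)\Bigr)=L^8\theta q_d.
\]
Subtract this from the gain $q_d/2$ in $\P[D>d]$ given by Lemma~\ref{lem:basic}(1).
\end{proof}

Next we attach a parity check to each sample in $R$.
Divide the orbits of $R$ into two halves, as equal in number as possible.
On the first half put $A=\{1\}$. On the second half read a set $A$ from the digits of $W$.
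If they begin with $j-2$ zeros and a one, where $j\ge2$, then $\max A=j$,
and the next $j-1$ digits form the indicator of $A\cap\{1,\dots,j-1\}$.
If all digits are zero, put $A=\{1\}$. In every case $A$ depends only on the type and the singles.

For each nonempty $A$ fix an increasing sequence of groups $\Gamma_k(A)$ of Walsh functions
with $\Gamma_1(A)=\{1,\psi_A\}$ and $|\Gamma_k(A)|=2^k$.
Let $R_k\subseteq R$ be the event that some member of $\Gamma_k(A)$ takes different values
on the tails of the two observations in the doubled cell $a$.
Given the type and the singles, the probability of $R\setminus R_k$ is
\begin{equation}\label{eq:cut}
  2^{-k}\sum_{\psi\in\Gamma_k(A)}\Bigl(\int\psi\,dP_a\Bigr)^2
  \ge2^{-k}\bigl(1+\widehat P_a(A)^2\bigr).
\end{equation}
Under $\U$ it equals $2^{-k}$. For a $0$-orbit $O\subseteq R$ put
\[
  \Pi_O=\int_O\widehat P_a(A)^2\,d\P,\qquad\text{and let}\qquad
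  \Pi=\sum_O\Pi_O-\max_O\Pi_O.
\]
We omit the largest term so that any one orbit can be spared later.

\begin{lemma}\label{lem:pin}
$\Pi+\theta q_0\ge\theta^2\Delta$ for all $P$.
\end{lemma}

\begin{proof}
If $P$ is not $0$-flat, then $q_0\ge\theta\ge\theta\Delta$. Let $P$ be $0$-flat.
All double orbits have the same $\U$-measure, which is far smaller than $\U(R)$,
and each contains exactly one type with a given doubled cell $a$.
So in either half of $R$, even with one orbit removed, the types with doubled cell $a$
have total $\P$-probability at least $\U(R)/(12L)\ge\theta^{3/2}$.

Let $\kappa_j$ now be the maximum of $\chi_j(P_a)$ over all $0$-cells,
and let $J\le\infty$ be the first $j$ with $\kappa_j>1/2$. Fix a finite $j\le J$.
A given set $A$ with $\max A=i\in\{2,\dots,j\}$ is selected by the first $2i-2\le3(i-1)$ digits of $W$.
Since $\kappa_{i-1}\le1/2$, Lemma~\ref{lem:W}(1) shows that its conditional probability
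on any type of the second half is at least $4^{1-i}/8\ge4^{-j}/2$.
On the first half, $A=\{1\}$ is certain.
Summing over $A$, and choosing the cell $a$ that attains $\kappa_j$, we get
\[
  \Pi\ge\tfrac12\theta^{3/2}\,4^{-j}\kappa_j\qquad(j\le J).
\]
For $j>J$ we have $4^{-j}\le4^{-J}\kappa_J$.
Hence $4^{-j}\min(1,\kappa_j)\le2\theta^{-3/2}\Pi$ for all $j$.

By \eqref{eq:chi}, $\chi_i(P)\le Lq_0$ for $i\le\ell$, and $\chi_{\ell+j}(P)\le Lq_0+4\kappa_j$.
Thus $\Delta\le Lq_0+8\theta^{-3/2}\Pi$, which implies the claim.
\end{proof}

\subsection{The chain and its validity}

For each $d\ge1$ the event $[D=d]\setminus R=C_{d-1}\setminus C_d$ is a union of plain $d$-orbits.
Fix distinct marks for these orbits that satisfy \eqref{eq:spread}.
The \emph{modified mark} of a plain $0$-orbit is $\sigma$ if the orbit is bad, and $\xi_O$ otherwise.
It is never less than $\xi_O$.

Starting from the empty set, we add the following disjoint \emph{blocks}, one at a time.
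\begin{description}
\item[Stage $0$.] First the sets $O\cap R_1$, for the $0$-orbits $O\subseteq R$.
  Then the plain $0$-orbits $O$, in the order of their modified marks.
\item[Stage $d\ge1$.] First the $d$-orbits $O\subseteq C_{d-1}\setminus C_d$, in the order of their marks.
  Then the sets $O\cap(R_{d+1}\setminus R_d)$, for the $0$-orbits $O\subseteq R$.
\end{description}
Where no order is specified, or marks are tied, the order is arbitrary.
A block is added gradually, through its intersections with $[W\le w]$ for $0<w\le1$,
where $W$ is computed at the level of the orbit $O$ concerned.
We call $O$ the \emph{current orbit}.

The $\U$-measure of the added part of a block is proportional to $w$.
By \eqref{eq:birthday} and \eqref{eq:cut}, the blocks have total $\U$-measure $1$.
So for each $t\in(0,1)$ exactly one of the resulting sets has $\U$-measure $t$; this is $H_t$.
Put $H_0=\emptyset$ and $H_1=Z^N$. Stage~$0$ ends with
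\[
  H_{t^*}=R_1\cup[D=0],
\]
and $t^*\ge1-N^{-6}$ by \eqref{eq:birthday}.
The next three lemmas complete the proof of Theorem~\ref{thm:chain}.

\begin{lemma}\label{lem:zero}
$\P(H_t)\le t$ for $\theta\le t\le t^*$.
\end{lemma}

\begin{proof}
Since $\U(R)<\theta$, the current orbit $O$ is plain.
Let $s$ be its modified mark, let $G$ be the union of the plain orbits preceding it, and put
\[
  g(P)=\tfrac12\P(R)+\P(G)+w\P(O)-s\P[D=0].
\]
All orbits in $G\cup O$ have marks at most $s$.
Every other plain orbit with mark at most $s$ is bad.
So on $0$-flat measures \eqref{eq:spread} and \eqref{eq:R} give
$|g|\le\frac32\rho+3\theta^{3/2}+L^{-N/9}\le2\rho$.
As $t=s\U[D=0]+g(\lambda)$, it follows that $s\ge\theta/2$.

\emph{Case 1: $P$ is $0$-flat.}
By \eqref{eq:cut} and Lemma~\ref{lem:W}(2),
\[
  \P(H_t)\le s\P[D=0]+g(P)-\Pi/2+L^5\Delta\,\P(O).
\]
The three parts of Lemma~\ref{lem:basic} now give
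\begin{align*}
  \P(H_t)-t&\le-sq_0/2+2L^3\rho q_0-\Pi/2+L^{5-N/4}\Delta\\
  &\le-(\theta q_0+\Pi)/5+L^{5-N/4}\Delta,
\end{align*}
and this is at most $0$ by Lemma~\ref{lem:pin}.

In the remaining cases $P$ is not $0$-flat. Then $q_0\ge(NL)^{-2}$,
and Lemma~\ref{lem:basic}(1) gives
\begin{equation}\label{eq:slack}
  s\P[D=0]\le t+2\rho-\frac{s}{2N^2L^2}\le t-sL^{-3}.
\end{equation}

\emph{Case 2: $s\ge\sigma$.}
Here $\theta\le2^{-h/10}s$. By \eqref{eq:R}, and \eqref{eq:marks} with $b=2L\theta$,
\[
  \P(H_t)-s\P[D=0]\le L^5\theta+L^3\bigl(\sqrt{2L\theta s}+2L\theta\bigr)\le L^62^{-h/20}s.
\]
Together with \eqref{eq:slack}, this gives $\P(H_t)\le t$.

\emph{Case 3: $s<\sigma$.}
Let $\T$ be the set of $0$-types in $R\cup G\cup O$.
Their orbits are early and not bad, so no two of these types are near.
By \eqref{eq:cut}, $\P(H_t)\le\sum_{\tau\in\T}\mu(\tau)$.
Call $\tau\in\T$ \emph{heavy} if $\mu(\tau)>\rho$.
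By Lemma~\ref{lem:weights}, at most one type is heavy.
Let $\Lambda$ be the total weight of the types in $\T$ that are not heavy.
An orbit $O'$ contributes at most $\min(\P(O'),L\rho)$ to $\Lambda$.
Applying \eqref{eq:marks} with $b=L\rho$ to the plain and to the double orbits, we get
\begin{equation}\label{eq:light}
  \Lambda\le s\P[D=0]+\rho+2L^3\bigl(\sqrt{L\rho\sigma}+L\rho\bigr)
  \le s\P[D=0]+2^{-2h/5}\theta.
\end{equation}
If no type is heavy, then \eqref{eq:slack} and $s\ge\theta/2$ give $\P(H_t)\le t$.

Suppose that $\tau$ is heavy, and let $\delta$ be the $P$-mass outside its cells.
It suffices to prove $\Lambda\le\delta\theta$, for then
$\P(H_t)\le\theta(1-\delta)+\delta\theta=\theta\le t$.
Lemma~\ref{lem:weights} gives $(1-\delta)^N>2^{-h}$, hence $e^{N\delta}\le2^h$,
and hence $\P[D=0]\le\theta2^{N+h}\le e^{-N/4}$.
By \eqref{eq:light}, $\Lambda\le2^{-h/3}\theta$, which settles the case $\delta\ge2^{-h/3}$.
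If $\delta<2^{-h/3}$, note that every other type in $\T$ requires
at least $h$ observations outside the cells of $\tau$. Therefore
\[
  \Lambda\le(N\delta)^h\le\delta N^h2^{-h(h-1)/3}\le\delta\theta.\qedhere
\]
\end{proof}

\begin{lemma}
$\P(H_t)\le t$ for $t^*<t<1$.
\end{lemma}

\begin{proof}
Let $H_t$ belong to stage $d\ge1$, and let $X$ be its complement.
We must show that $\P(X)\ge\U(X)$. We have
\[
  C_d\subseteq X\subseteq C_{d-1}\cup(R\setminus R_d),
\]
and so $\U(X)\le N(N-1)/L_d+2^{-d}\rho\le N^2/L_d$.
If $P$ is not $d$-spread, Lemma~\ref{lem:collision} gives $\P(X)\ge q_d/3>N^2/L_d$.
Assume that $P$ is $d$-spread. By \eqref{eq:q} it is also $0$-spread.

We first consider $X\setminus R$.
In the first part of the stage, let $s$ be the mark of the current orbit $O$,
let $G$ be the union of the preceding orbits of this stage, and put
\[
  g(P)=\P(G)+w\P(O)-s\P(C_{d-1}\setminus C_d).
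\]
By Lemma~\ref{lem:W}(2),
\[
  \P(X\setminus R)\ge(1-s)\P(C_{d-1})+s\P(C_d)-g(P)-L_d^5\Delta\,\P(O),
\]
with equality when $P=\lambda$.
By \eqref{eq:spread} and Lemma~\ref{lem:basic}(2), $|g|\le L_d^{-N/9}$ on $d$-spread measures.
So $|g(P)-g(\lambda)|\le L_d^{5-N/9}\Delta$ by Lemma~\ref{lem:basic}(3) and \eqref{eq:q}.
Lemma~\ref{lem:collision} and \eqref{eq:q} now give
\begin{equation}\label{eq:outside}
  \P(X\setminus R)-\U(X\setminus R)\ge2^{-d}q_0/3-L_d^{-N/10}\Delta.
\end{equation}
In the second part of the stage $X\setminus R=C_d$,
and \eqref{eq:outside} follows from Lemma~\ref{lem:collision} and \eqref{eq:q} alone.

Now consider $X\cap R$.
A $0$-orbit $O'\subseteq R$ that is not current meets $X$ in $O'\setminus R_k$
with $k\in\{d,d+1\}$.
By \eqref{eq:cut}, this set has probability at least $2^{-k}(\P(O')+\Pi_{O'})$.
If the current orbit $O$ lies in $R$, we condition on the type and the singles, which determine $W$.
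Then \eqref{eq:cut} and Lemma~\ref{lem:W}(2) give
\[
  \P(X\cap O)\ge2^{-d}\P(O)\bigl(1-\tfrac12(w+L^5\Delta)\bigr).
\]
These bounds are equalities when $P=\lambda$.
Summing them, and using \eqref{eq:Rsmooth} and Lemma~\ref{lem:basic}(2), we obtain
\[
  \P(X\cap R)-\U(X\cap R)\ge2^{-d}\bigl(\Pi/2-L^8\theta q_0-L^{5-N/4}\Delta\bigr).
\]
Add \eqref{eq:outside}. Since $L_d^{-N/10}\le2^{-d}L^{-N/10}$,
\[
  \P(X)-\U(X)\ge2^{-d}\bigl(q_0/4+\Pi/2-2L^{-N/10}\Delta\bigr),
\]
which is nonnegative by Lemma~\ref{lem:pin}.
\end{proof}

\begin{lemma}
$\P(H_t)+\P(H_{t^*})\le t+t^*$ for $t\le\theta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(1), \eqref{eq:Rsmooth}, and \eqref{eq:cut},
\[
  \P(H_{t^*})\le t^*-q_0/3-\Pi/2.
\]
If $P$ is not $0$-flat, Lemma~\ref{lem:zero} gives $\P(H_t)\le\P(H_\theta)\le\theta\le q_0/3$,
and we are done.

Let $P$ be $0$-flat.
By \eqref{eq:cut} and Lemmas~\ref{lem:W}(2) and~\ref{lem:basic}(2),
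$\P(H_t)\le g(P)+L^{5-N/4}\Delta$,
where $g(P)=\sum_O\U(H_t\mid O)\,\P(O)$ and the sum is over the $0$-orbits.
We have $g(\lambda)=t$, and $0\le g\le3\theta$ on $0$-flat measures.
So $g(P)\le t+3L^3\theta q_0$ by Lemma~\ref{lem:basic}(3).
Thus $\P(H_t)+\P(H_{t^*})-t-t^*\le-q_0/4-\Pi/2+L^{5-N/4}\Delta$,
and Lemma~\ref{lem:pin} applies.
\end{proof}

\section{Exact levels without randomization}

A randomized rank test admits the values of $r$ to the rejection region one after another.
Doing the same with our chain would leave a gap each time a new value is started.
Part~2 of Theorem~\ref{thm:chain} lets us close these gaps
by starting each value shortly before the previous one is finished.

\begin{lemma}\label{lem:F}
Let $N\ge N_0$, and let $M$ be any positive integer.
There is a Borel function $F:\{1,\dots,M\}\times Z^N\to[\theta/M,1]$,
symmetric in its second argument, with the following properties.
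\begin{enumerate}
\item If $k$ is uniform and $z$ is independent of $k$ with law $P^N$,
  then $F(k,z)$ is a valid p-function, whatever $P$ is.
\item If $P=\lambda$, it is exact at every level in $[\theta/M,1]$.
\item $k-1-N^{-6}\le MF(k,z)\le k+\theta$ for all $k$ and $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Move a vector $(t_1,\dots,t_M)$ continuously from $(0,\dots,0)$ to $(1,\dots,1)$,
one coordinate at a time.
First raise $t_1$ to $t^*$.
Then, for $k=1,\dots,M-1$ in turn, raise $t_{k+1}$ to $\theta$, raise $t_k$ to $1$,
and raise $t_{k+1}$ to $t^*$.
Finally raise $t_M$ to $1$.
Parametrize the path by $\eps=\sum_kt_k/M$, and put
\[
  E_\eps=\{(k,z):z\in H_{t_k(\eps)}\}.
\]
When $\eps\ge\theta/M$, at most one coordinate lies in $(0,\theta)$,
and if one does then another equals $t^*$.
By Theorem~\ref{thm:chain}, $E_\eps$ has probability at most $\eps$,
with equality for $P=\lambda$.

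Let $F(k,z)=\inf\{\eps\in[\theta/M,1]:(k,z)\in E_\eps\}$.
Then $[F\le\eps]=\bigcap_{\eps'>\eps}E_{\eps'}$ for $\theta/M\le\eps<1$,
which proves 1 and~2.
For 3, note that $t_k=0$ while $M\eps\le k-2+t^*$,
and that $t_k=1$ once $M\eps\ge\min(k+\theta,M)$.
\end{proof}

From now on, $M=\binom Nm$ again.

\begin{theorem}\label{thm:main}
Let $N=m+n\ge N_0$, let $r$ be a rank index,
and let $\mathcal Q$ be a finite set of continuous distributions on $\R$.
There is a nonparametric p-function $f$ such that
\[
  Q^N[f\le\eps]=\eps\qquad\text{for all }Q\in\mathcal Q
  \text{ and all }\eps\in\Bigl[\frac{m!\,n!}{N^N},\,1\Bigr],
\]
and $r-1-N^{-6}\le Mf\le r+\theta$ everywhere.
No nonparametric p-function is exact at a smaller positive level
under any continuous distribution.
\end{theorem}

\begin{proof}
By Lyapunov's convexity theorem (see \cite{DWW}), every Borel subset of $\R$ can be split
into two Borel parts that have equal measure under each $Q\in\mathcal Q$.
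Repeated splitting gives a Borel map $\varphi:\R\to Z$
that carries every $Q\in\mathcal Q$ to $\lambda$. Put
\[
  z=(\varphi(x_1),\dots,\varphi(x_m),\varphi(y_1),\dots,\varphi(y_n)),\qquad f=F(r,z),
\]
with $F$ from Lemma~\ref{lem:F}.
Under any continuous distribution the entries of $z$ are IID,
and $r$ is uniform and independent of their multiset.
Since $F$ depends on $z$ only through this multiset, the lemma applies.
The last claim is Proposition~\ref{prop:lower}(1).
\end{proof}

The p-value in Theorem~\ref{thm:main} can exceed the rank p-value by up to $\theta/M$.
The tie-breaking of \cite{GV} never increases a p-value,
and under this restriction the answer changes.

\begin{theorem}\label{thm:ties}
Under the assumptions of Theorem~\ref{thm:main},
there is a nonparametric p-function $f\le r/M$ that is exact, under each $Q\in\mathcal Q$,
at all levels outside
\[
  \bigcup_{k=0}^{M-1}\Bigl(\frac kM,\ \frac{k+\theta}M\Bigr),
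\]
a set of Lebesgue measure $N!/N^N$.
No nonparametric p-function bounded by $r/M$ is exact at a level in this set
under any continuous distribution.
\end{theorem}

\begin{proof}
Let $z$ be as in the previous proof.
Apply Lemma~\ref{lem:F} with $1$ in place of $M$,
and put $V=F(1,z)\in[\theta,1]$ and $f=(r-1+V)/M$.
For continuous $P$, $k\in\{0,\dots,M-1\}$, and $t\in[0,1]$,
the independence of $r$ and $V$ gives
\[
  P^N\Bigl[f\le\frac{k+t}M\Bigr]=\frac{k+P^N[V\le t]}M.
\]
The first claim follows. The second is Proposition~\ref{prop:lower}(2).
\end{proof}

In the language of \cite{GV}, this $f$ is the p-function induced, under each $Q^N$,
by the lexicographically ordered test statistic $(r,V)$.

\begin{remark}
Exactness cannot be demanded under all continuous distributions at once.
By the completeness of the order statistics (cf.\ \cite{LS}), a region of probability $\eps$
under all of them has conditional probability $\eps$ given the order statistics.
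For a two-sample region this forces $\eps$ to be a multiple of $1/M$.
\end{remark}

\section{An alternative to Student's statistic}

The construction of \cite{GV} does not need to know the Gaussian mean and variance.
Ours can also do without them,
at the cost of a factor $e^2$ in the threshold and an arbitrarily small error.

\begin{theorem}\label{thm:gauss}
Let $N=m+n\ge N_0+2$, let $r$ be a rank index, and let $\eta>0$.
There is a nonparametric p-function $f$, invariant under increasing affine maps of the data,
such that
\[
  \eps-\eta\le Q^N[f\le\eps]\le\eps
\]
for every nondegenerate Gaussian $Q$ and every $\eps\in[e^2\theta_N/M,1]$.
Moreover, $r-1-(N-2)^{-6}\le Mf\le r+\theta_{N-2}$.
\end{theorem}

\begin{proof}
Put $f=1$ if two observations coincide.
Otherwise rescale the sample so that its minimum is $0$ and its maximum is $1$,
and discard these two observations.
Delete the first $j$ binary digits of each of the others.
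This gives a multiset $z$ of $N-2$ points of $Z$.
Put $f=F(r,z)$, where $F$ comes from Lemma~\ref{lem:F}
with $N-2$ in place of $N$ and the same $M$.

Under a continuous distribution, given the minimum and the maximum,
$z$ is distributed as the multiset of an IID sample, and $r$ is uniform and independent of it.
So $f$ is valid.

For Gaussian data, the $N-2$ rescaled observations, listed in random order,
have a density on $[0,1]^{N-2}$ that does not depend on the mean or the variance.
For large $j$ it is within $\eta$ in $L^1$ of a density that is constant
on the dyadic cubes of side $2^{-j}$.
Under the latter density the digits that remain are independent and uniform.
Hence $Q^N[f\le\eps]\ge\eps-\eta$ for $\eps\ge\theta_{N-2}/M$.
Finally, $\theta_i/\theta_{i-1}=(1-1/i)^{i-1}\ge1/e$ for all $i\ge2$,
so $\theta_{N-2}\le e^2\theta_N$.
\end{proof}

\section{A summary}

We have determined, for large samples, how much exactness under finitely many
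prescribed continuous distributions is compatible with nonparametric validity
when randomization is not allowed.
By Theorem~\ref{thm:main}, all levels from $m!\,n!/N^N$ on can be exact together,
and no smaller positive level can.
By Theorem~\ref{thm:ties}, a p-function that only breaks ties must lose
an interval of that length after each multiple of $1/M$ below $1$, and need lose nothing else.

The lower bounds hold for all sample sizes.
The constructions are existence results, and the value of $N_0$ needed by our proof is very large;
they do not cover the example $m=n=6$.
We do not know the least possible $N_0$,
or whether $\eta$ can be taken to be zero in Theorem~\ref{thm:gauss}.

\appendix
\section{History of the problem}\label{app:history}

Lehmann and Stein \cite{LS} related similar tests of the IID hypothesis to permutation tests in 1949.
Dvoretzky, Wald, and Wolfowitz \cite{DWW} used Lyapunov's theorem to remove randomization
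from problems with finitely many continuous distributions.
Their method gives exactness on $\mathcal Q$, but no control of the size outside $\mathcal Q$.

Breaking ties by further statistics is advocated in \cite{GV}.
Recent treatments include \cite{HR} and \cite{CWFF}; their non-randomized p-values remain discrete.
Vovk \cite{Vovk:testing,Vovk:inductive} has studied what is gained
by requiring validity only for IID data rather than for all exchangeable data.
Our construction depends on this distinction:
a two-sample event that is not null has probability at least $1/M$
under some exchangeable distribution.

For a symmetric event $H$, the quantity $\sup_PP^N(H)$ is the measurable counterpart
of the normalized Lagrangian of an $N$-uniform hypergraph.
Erd\H{o}s \cite{Erdos} found the gap $(0,N!/N^N)$ in the related set of Tur\'an densities in 1964,
and Pikhurko \cite{Pikhurko} proved that it is the longest gap.
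Frankl and R\"odl \cite{FR} found the first densities that are not followed by a gap.
We borrow from them the idea that the loss caused by repeated vertices
can pay for a sparse, well-distributed set of extra edges.

In 2026 Liu and Pikhurko \cite{LP} obtained the first intervals of Tur\'an densities,
and Gillott and Randall Shaw \cite{GS} obtained, for large $N$,
an interval starting at a constant multiple of $N!/N^N$.
Li and Liu \cite{LiLiu} obtained all of $[N!/N^N,1]$ for $N\ge4$;
they credit the case $N\ge18$ to Li, Liu, and Mubayi.
Their theorem covers far smaller $N$ than ours, but it treats each density separately.
None of these results is used in our proofs.
Random selection followed by the removal of conflicts, used for the bad orbits,
is a standard device of the probabilistic method.

\end{document}
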